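# Distortion and Generalization in Maximal Margin Classification for Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal margin classifier on a metric space is obtained by embedding the space into a Banach space. In this article we determine how much the choice of the embedding can do for generalization. We admit all Banach spaces and all embeddings of distortion $D$. For spaces with $N$ points the best worst-case capacity is of order $1+(\log N)/D$, up to a factor $\log^3(2D)$. In particular the embedding of Hein and Bousquet is optimal among all embeddings of bounded distortion, and a capacity independent of $N$ costs almost as much distortion as an embedding into Hilbert space. For arbitrary bounded spaces the best worst-case Rademacher average on $n$ points is exactly of order $1/\log(2D)+1/\sqrt n$. We further give the optimal bounds in terms of metric entropy, both for isometric embeddings and for every fixed distortion $D\ge2$.

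## 1 Introduction

When data are described only by their pairwise distances, a hyperplane has no meaning until the data have been placed in a linear space. Hein and Bousquet [10] proposed to do this isometrically. They showed that the Support Vector Machine (SVM) is the case of a Hilbert space, and they treated general metric spaces with the Kuratowski embedding $x\mapsto d(x,\cdot)-d(x_0,\cdot)$. The two algorithms have very different guarantees. The Rademacher average of the SVM depends only on the radius of the data, whereas the bound for the Kuratowski embedding involves the metric entropy. Their article ends by asking what the choice among the many possible embeddings means for generalization.

There is a real choice here. On a space with $N$ points the Kuratowski embedding keeps all distances, and at a constant margin it needs about $\log N$ examples. Bourgain's theorem [5] gives access to a Hilbert space, at the price of distortion $O(\log N)$. One might hope that a Banach space designed for the given metric combines small distortion with small capacity.

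Earlier work does not decide this. The bounds of von Luxburg and Bousquet [13] and of Gottlieb et al. [9] concern the class of all Lipschitz functions. Ashlagi et al. [2] found the margin above which combinations of distance functions are learnable on every metric space. They also gave a learnable function class which cannot be represented in a Banach space whose whole unit ball is learnable. In these results the function class is given in advance.

In metric geometry, expanders are known to need distortion of order $\log N$ in Hilbert space [12], $(\log N)/p$ in $\ell_p$ [14], and, for suitable expanders, $\log N$ in every space of nontrivial type [11]. These theorems assume that the entire target space is well behaved. Generalization only requires this of the image, which is a much weaker condition. Expanders of large girth, for example, are no obstruction to it (Section 2.2).

We show that the hope fails, and we determine the trade-off which holds instead. On $N$ points, and for $D\le\log N$, the product of distortion and capacity is $\log N$ up to logarithms of the distortion. On arbitrary bounded spaces, distortion $2^{\Theta(1/\gamma)}$ is necessary and sufficient to make margin $\gamma$ learnable. The main step is the construction of small metric spaces on which every embedding of given distortion shatters a large set.

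The results closest to this construction concern completions of partial concept classes. Alon et al. [1] showed that every completion of a learnable class can be unlearnable. New proofs were given by Bourneuf et al. [6], who glue copies of a pattern without short cycles, and by Moran et al. [17], who split cliques in half in all possible ways. Both devices have counterparts below. These Boolean results do not imply ours. For instance, the Euclidean sphere is a hard example in [6], although it has an isometric embedding of bounded capacity.

In Section 2 we define the capacity of an embedding and state the main theorems. We construct good embeddings in Section 3 and hard spaces in Section 4, and we combine them in Section 5. In Section 6 we compare isometric with distorted embeddings.

## 2 The Capacity of an Embedding

### 2.1 Rademacher Averages and Shattering

Input spaces $(\mathcal X,d)$ have diameter at most $1$, and Banach spaces are real. We write $\log$ for the binary logarithm and $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants, which may change between occurrences. Throughout,
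$$L=\log(2D).$$

**Definition 1.** *Let $D\ge1$. A map $\Phi$ from $\mathcal X$ into a Banach space $B$ is a $D$-embedding if*
$$d(x,y)\le\|\Phi_x-\Phi_y\|\le D\,d(x,y)\qquad\text{for all }x,y\in\mathcal X .$$

The lower inequality fixes the scale, so that capacity cannot be reduced by shrinking the image. We study the scheme
$$(\mathcal X,d)\xrightarrow{\ D\text{-embedding}\ }B\longrightarrow\text{maximal margin separation}.$$
The embedding may depend on the metric in any way, but it is chosen before the distribution of the data.

Let $\sigma_i$ be independent uniform signs. For a map $\Phi$ and for a class $\mathcal G$ of real functions put
$$R_n(\Phi)=\sup_{x_0,\dots,x_n}\frac1nE\Big\|\sum_{i=1}^n\sigma_i(\Phi_{x_i}-\Phi_{x_0})\Big\|,\qquad
R_n(\mathcal G)=\sup_{x_1,\dots,x_n}\frac1nE\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\sigma_ig(x_i)\Big|.$$
The first quantity is the worst-case value of the Rademacher average in [10, Theorem 6]. We call $\sup_n nR_n(\Phi)^2$ the *capacity* of $\Phi$.

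**Definition 2.** *Points $x_1,\dots,x_v$ are $\gamma$-shattered by $\mathcal G$ if there are levels $s_i$ such that for every $y\in\{\pm1\}^v$ some $g_y\in\mathcal G$ satisfies $y_i(g_y(x_i)-s_i)\ge\gamma$ for all $i$. The supremum of such $v$ is $\mathrm{fat}_\gamma(\mathcal G)$. We write $\mathrm{fat}_\gamma(\Phi)$ when $\mathcal G$ is the class of functions $x\mapsto\langle w,\Phi_x\rangle+b$ with $w\in B'$, $\|w\|\le1$ and $b\in\mathbb R$.*

Because of the offset $b$ we always have $\mathrm{fat}_\gamma(\Phi)\ge1$. For this class the levels can be taken to be zero, by passing to $(g_y-g_{-y})/2$. Every labelling of a shattered set is then separated by a hyperplane at distance at least $\gamma$ from the points.

Consider random labels and the uniform distribution on $v$ shattered points. Every algorithm with at most $v/2$ examples has expected error at least $1/4$. A lower bound on $\mathrm{fat}_\gamma(\Phi)$ is therefore a lower bound on sample complexity.

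We use standard inequalities, for which see [4]. We also use Dudley's chaining bound [7], stopped at a level $\alpha\in[0,1]$. For a class bounded by $1$ and a sample with empirical measure $\mu_n$ it reads
$$\frac1nE\sup_{g}\Big|\sum_i\sigma_ig(x_i)\Big|\le C\Big(\alpha+\frac1{\sqrt n}+\frac1{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N(t,\mathcal G,L_2(\mu_n))}\,dt\Big).\tag{1}$$
Here $\mathcal N(t,\cdot)$ is the least number of closed balls of radius $t$ in a cover.

**Lemma 1.** *There is a universal constant $C_0$ such that every class $\mathcal G$ of $[0,1]$-valued functions with $\mathrm{fat}_\gamma(\mathcal G)\le v$ satisfies*
$$R_n(\mathcal G)\le C_0\big(\gamma+\sqrt{(v+1)/n}\big).$$

*Proof.* Mendelson and Vershynin [16, Theorem 1] proved that $\log\mathcal N(t,\mathcal G,L_2(\mu))\le C\,\mathrm{fat}_{ct}(\mathcal G)\log(2/t)$ for every probability measure $\mu$ and all $0<t<1$. Insert this into (1) with $\alpha=\min\{1,\gamma/c\}$. □

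**Lemma 2.** *For every map $\Phi$ into a Banach space and all $n,k\ge1$:*

*(i) $R_n(\Phi)\ge\frac12\min\{1,\sqrt{k/n}\}\,R_k(\Phi)$;*

*(ii) if $R_n(\Phi)<\gamma$, then $\mathrm{fat}_\gamma(\Phi)\le n$.*

*Proof.* (i) For $n\le k$, a mean of $k$ vectors is the average of the means over the subsets of size $n$. Hence $R_k\le R_n$.

For $n>k$, repeat each of $k$ given points $q=\lfloor n/k\rfloor$ times and fill up the sample with $x_0$. The coefficients of the $k$ points are then independent and symmetric, and by Khintchine's inequality their mean absolute value is at least $\sqrt{q/2}$. Jensen's inequality, applied conditionally on their signs, gives $nR_n\ge\sqrt{q/2}\,kR_k$. Finally $q\ge n/(2k)$.

(ii) Let $x_0,\dots,x_n$ be $\gamma$-shattered with zero levels. Given $\sigma$, label $x_i$ by $\sigma_i$ for $i\ge1$, and give $x_0$ a label $y_0$ with $y_0\sum_i\sigma_i\le0$. The corresponding function satisfies $\sum_i\sigma_i(g(x_i)-g(x_0))\ge n\gamma$. Thus $R_n(\Phi)\ge\gamma$. □

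Taking $k=1$ in (i), every $D$-embedding of a space of diameter $1$ satisfies
$$R_n(\Phi)\ge\frac1{2\sqrt n}.\tag{2}$$

### 2.2 The Best Embedding of a Metric Space

We begin with finite spaces.

**Theorem 1.** *Let $N\ge2$ and $D\ge1$.*

*(i) Every space with at most $N$ points has a $D$-embedding such that, for all $n$ and all $0<\gamma\le1$,*
$$R_n(\Phi)\le\frac C{\sqrt n}\sqrt{1+\frac{\log N}D},\qquad \mathrm{fat}_\gamma(\Phi)\le\frac C{\gamma^2}\Big(1+\frac{\log N}D\Big).$$

*(ii) There is a space with at most $N$ points such that every $D$-embedding of it into any Banach space satisfies, for all $n$,*
$$R_n(\Phi)\ge c\Big(\frac1{\sqrt n}+\min\Big\{\frac1L,\sqrt{\frac{\log N}{DL^3n}}\Big\}\Big),\qquad \mathrm{fat}_{c/L}(\Phi)\ge\frac{c\log N}{DL^3}.$$

The best worst-case capacity therefore lies between $c(1+\log N/(DL^3))$ and $C(1+(\log N)/D)$. For fixed $D$ it is of order $\log N$, which the Kuratowski embedding already attains. Bounded capacity, as for the SVM, requires distortion of order at least $\log N/(\log\log N)^3$. In between, distortion $(\log N)^\theta$ gives capacity $(\log N)^{1-\theta+o(1)}$ for $0\le\theta\le1$.

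The margin $c/L$ in (ii) has the best possible order. This follows from the next theorem, in which the bounds match for all $D$ and $n$.

**Theorem 2.** *Let $D\ge1$.*

*(i) Every space of diameter at most $1$ has a $D$-embedding with*
$$R_n(\Phi)\le C\Big(\frac1L+\frac1{\sqrt n}\Big)\ \text{ for all }n,\qquad \mathrm{fat}_\gamma(\Phi)\le\frac C{\gamma^2}\ \text{ for }\frac CL\le\gamma\le1 .$$

*(ii) Every $D$-embedding of $([0,1]^{\mathbb N},\|\cdot\|_\infty)$ satisfies*
$$R_n(\Phi)\ge c\Big(\frac1L+\frac1{\sqrt n}\Big)\ \text{ for all }n,\qquad \mathrm{fat}_{c/L}(\Phi)=\infty .$$

The Rademacher bounds extend to any prescribed metric entropy. For a nonincreasing function $h:(0,1]\to[1,\infty]$ define
$$V_n(h,D)=\sup_{\mathcal X}\ \inf_\Phi\ R_n(\Phi).$$
The supremum is over the spaces with $\log\mathcal N(\varepsilon,\mathcal X)\le h(\varepsilon)$ for all $\varepsilon\in(0,1]$, and the infimum is over their $D$-embeddings.

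**Theorem 3.** *Let $D\ge2$, and put*
$$S(h)=\frac1{\sqrt n}+\sup_{0<\varepsilon\le1}\varepsilon\min\Big\{\frac1L,\sqrt{\frac{h(\varepsilon)}{Dn}}\Big\}.$$
*Then $c\,S(h/L^3)\le V_n(h,D)\le C\,S(h)$.*

Before giving the proofs we explain why a new construction is needed. Take a graph of girth greater than $10r$, with the metric $\min\{d_G,r\}/r$. A set shattered by balls of radius less than $r$ lies, together with the relevant centres and paths, in a tree. Balls in a tree have VC dimension at most two, and each distance function is an average of indicators of complements of balls. The Kuratowski embedding therefore has bounded capacity, however good an expander the graph may be.

## 3 Construction of Embeddings with Small Capacity

### 3.1 Reduction to a Single Scale

As in Assouad's embedding [3], we treat each scale separately. Let $r\in\{1,\frac12,\frac14,\dots\}$. A *piece at scale $r$* is a $D$-Lipschitz map $\Phi^r$ into a Banach space such that $\|\Phi^r_x\|\le2r$ for all $x$, and
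$$\|\Phi^r_x-\Phi^r_y\|\ge d(x,y)\qquad\text{whenever }r/2<d(x,y)\le r .$$

**Lemma 3.** *Given a piece at every scale, the map $\Phi=(\Phi^r)_r$ into the $\ell_\infty$-sum of their target spaces is a $D$-embedding, and*
$$R_n(\Phi)\le\sup_rR_n(\Phi^r)+8/\sqrt n .$$

*Proof.* The first claim is immediate. Fix a sample and put $Y_r=\frac1n\|\sum_i\sigma_i(\Phi^r_{x_i}-\Phi^r_{x_0})\|$. Changing one sign changes $Y_r$ by at most $8r/n$, so the Efron–Stein inequality gives $\operatorname{Var}Y_r\le16r^2/n$. Therefore
$$E\sup_rY_r\le\sup_rEY_r+\sum_rE|Y_r-EY_r|\le\sup_rEY_r+\frac8{\sqrt n}.\qquad□$$

### 3.2 Two Constructions at a Single Scale

The first construction exchanges distortion for smoothness of the target. This is the mechanism of Matoušek's embedding into $\ell_p$ [14], and we need a version with bounded image. The second uses the logarithm of the distance. Its analysis is a real-valued form of the observation in [2] that balls with a sufficiently large gap cannot shatter two points.

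**Proposition 1.** *Let $D\ge2$ and $\mathcal N(r/8,\mathcal X)<\infty$. There is a piece at scale $r$ such that, for all $n$,*
$$R_n(\Phi^r)\le\frac{Cr}{\sqrt n}\sqrt{1+\frac{\log\mathcal N(r/8,\mathcal X)}D}.$$

**Proposition 2.** *Let $D\ge2$. On every space there is a piece at scale $r$ such that, for all $n$,*
$$R_n(\Phi^r)\le Cr\Big(\frac1L+\frac1{\sqrt n}\Big).$$

*Proof (Proposition 1).* Let $Z$ be the set of centres of a smallest cover by balls of radius $r/8$.

Suppose first that $D<128$. Put $\Phi^r_x=(2\min\{r,d(x,z)\})_{z\in Z}\in\ell_\infty(Z)$. This map is $2$-Lipschitz. If $r/2<d(x,y)\le r$ and $d(x,z)\le r/8$, then the coordinates at $z$ differ by at least $2(d(x,y)-r/4)\ge d(x,y)$. The finite class bound gives $R_n(\Phi^r)\le2r\sqrt{2\ln(2|Z|)/n}$, which suffices.

Now let $D\ge128$. Put $\lambda=D/(4r)$ and $p=\max\{2,\,64\ln|Z|/D\}$, and define elements of $\ell_p(Z)$ by
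$$u_x(z)=e^{-\lambda d(x,z)},\qquad v_x=u_x/\|u_x\|_p,\qquad\Phi^r_x=2r\,v_x .$$
For each $z$ the function $x\mapsto\ln v_x(z)$ is $2\lambda$-Lipschitz. Since $|s-t|\le\frac{s+t}2|\ln s-\ln t|$ for $s,t>0$, we get $\|v_x-v_y\|_p\le2\lambda d(x,y)$. Hence $\Phi^r$ is $D$-Lipschitz.

Let $A_x=\{z\in Z:d(x,z)\le r/4\}$. From $\|u_x\|_p\ge e^{-\lambda r/8}$ it follows that
$$\|v_x1_{Z\setminus A_x}\|_p\le|Z|^{1/p}e^{-\lambda r/8}\le e^{D/64-D/32}\le\tfrac14 .$$
If $d(x,y)>r/2$, then $A_x$ and $A_y$ are disjoint. Restricting to $A_x$ gives $\|v_x-v_y\|_p\ge\frac34-\frac14$, so $\|\Phi^r_x-\Phi^r_y\|\ge r$. Thus $\Phi^r$ is a piece.

For $p\ge2$, Khintchine's and Minkowski's inequalities give $E\|\sum_i\sigma_i\xi_i\|_p\le\sqrt p\,(\sum_i\|\xi_i\|_p^2)^{1/2}$ for all $\xi_i\in\ell_p$. Hence $R_n(\Phi^r)\le4r\sqrt{p/n}$. □

*Proof (Proposition 2).* For $D<128$ use the first map of the previous proof with $Z=\mathcal X$. It satisfies $R_n\le2r\le16r/L$.

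For $D\ge128$ let $q=\lfloor\log D\rfloor-2\ge L/2$. Put $\varphi(0)=1$ and
$$\varphi(t)=\min\Big\{1,\max\Big\{0,\frac{\log(1/t)}q\Big\}\Big\},\qquad u(x,z)=\varphi\Big(\frac{2d(x,z)}r\Big).$$
Define $\Phi^r_x=r\,u(x,\cdot)\in\ell_\infty(\mathcal X)$. Its Lipschitz constant is at most $2^{q+1}/(q\ln2)\le D$. If $d(x,y)>r/2$, then the coordinates at $z=x$ differ by $r$. So $\Phi^r$ is a piece.

The function $\varphi$ is nonincreasing and satisfies $\varphi(2t)\ge\varphi(t)-1/q$. The triangle inequality therefore gives
$$u(x,z)\ge\min\{u(x,y),u(y,z)\}-1/q.\tag{3}$$
Let $\mathcal G=\{u(\cdot,z):z\in\mathcal X\}$ and $\gamma=2/q$. Suppose that $\mathcal G$ $\gamma$-shatters two points $x_1,x_2$ with levels $s_1\le s_2$. The labelling $(+,+)$ and (3) give $u(x_1,x_2)\ge s_1+1/q$. The labelling $(-,+)$ gives a point $z$ with $u(x_1,z)\le s_1-\gamma$ and $u(x_2,z)\ge s_1+\gamma$. But then (3) implies $u(x_1,z)\ge s_1$, a contradiction.

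Thus $\mathrm{fat}_\gamma(\mathcal G)\le1$. Since $R_n(\Phi^r)\le r(R_n(\mathcal G)+1/\sqrt n)$, Lemma 1 completes the proof. □

## 4 Metric Spaces which are Hard for Every Embedding

This section proves the following result, on which the lower bounds of Theorems 1–3 rest.

**Proposition 3.** *Let $D\ge1$, let $k\ge L^2$ be an integer, and put $C_1=1632$ and $\gamma=1/(64C_0L)$. There is a space $\mathcal X$ of diameter $1$ with*
$$\log|\mathcal X|\le C_1DLk$$
*such that every $D$-embedding of $\mathcal X$ satisfies $R_k(\Phi)\ge1/(32L)$ and $\mathrm{fat}_\gamma(\Phi)\ge\gamma^2k/2$.*

The idea is as follows. We connect two distant points by paths which alternate between very short steps and crossings of equilateral sets. The diameters of these sets grow geometrically towards the middle, so $O(L)$ crossings suffice. A functional which separates the two points gains little on the short steps, so it must gain on the crossings. We then glue many copies so that every equilateral set is crossed in $2^k$ different orientations. This turns the gain into a correlation with random signs. The averaging along paths resembles the arguments for metric cotype [15].

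### 4.1 The Basic Space

Let $m$ be the least positive integer with $2^m\ge D(2m+1)$, and put $M=2m$ and $H=2^{m+1}$. Then $m\ge3$, and minimality gives $2^{m-1}<D(2m-1)\le D\,2^{m/2+1}$. Consequently
$$\frac{D(M+1)}H\le\frac12,\qquad M\le8L,\qquad H\le4DM\le32DL.\tag{4}$$

Define heights $\eta_t=2^t$ for $0\le t\le m$ and $\eta_t=H-2^{M-t}$ for $m\le t\le M$. Thus $\eta_0=1$ and $\eta_M=H-1$. The increments $\rho_t=\eta_t-\eta_{t-1}$ satisfy
$$1\le\rho_t\le\min\{\eta_{t-1},\,H-\eta_t\}\qquad(t\in[M]).\tag{5}$$

Consider the set
$$T=\{a,a'\}\cup\big([M]\times\{\pm1\}\times[k]^M\big).$$
We give its points the heights
$$\eta(a)=0,\qquad\eta(t,-1,\omega)=\eta_{t-1},\qquad\eta(t,+1,\omega)=\eta_t,\qquad\eta(a')=H .$$
For $u\in[M]$ and $i\in[k]$, let $\chi_{u,i}$ vanish at $a$ and $a'$. At $x=(t,s,\omega)$ let
$$\chi_{u,i}(x)=1_{\{\omega_u=i\}}\min\{\rho_u,\ \eta(x),\ H-\eta(x)\}.$$
For $x\ne y$ put
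$$d_T(x,y)=\max\Big\{1,\ |\eta(x)-\eta(y)|,\ \max_{u,i}|\chi_{u,i}(x)-\chi_{u,i}(y)|\Big\}.$$
This is a metric, being a maximum of semi-metrics and the discrete metric. We will rescale it after the gluing.

A *block of level $t$* is obtained by fixing $t$ and all coordinates of $\omega$ except $\omega_t$. Its $2k$ points are indexed by $(i,s)=(\omega_t,s)$. The set $\mathcal B$ of blocks has $Mk^{M-1}$ elements and partitions $T\setminus\{a,a'\}$.

**Lemma 4.** *(i) $d_T(a,a')=H$.*

*(ii) Any two distinct points of a block of level $t$ are at distance $\rho_t$.*

*(iii) For every $\omega$, consider the path*
$$a,\ (1,-1,\omega),\ (1,+1,\omega),\ (2,-1,\omega),\ \dots,\ (M,+1,\omega),\ a' .$$
*Each of its $M+1$ steps which do not lie inside a block has length $1$.*

*Proof.* Part (i) is clear.

For (ii), let $x\ne y$ lie in a block of level $t$. Their heights differ by $\rho_t$ if their signs differ, and agree otherwise. For $u\ne t$ they have the same coordinate $\omega_u$, so $|\chi_{u,i}(x)-\chi_{u,i}(y)|\le|\eta(x)-\eta(y)|$. By (5), on this block $\chi_{t,i}=\rho_t1_{\{\omega_t=i\}}$. Hence every term in the maximum is at most $\rho_t$. Since $x$ and $y$ differ in $s$ or in $\omega_t$, one term equals $\rho_t$.

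For (iii), the points $(t,+1,\omega)$ and $(t+1,-1,\omega)$ have the same values of $\eta$ and of all $\chi_{u,i}$. On the first and the last step these functions change by at most $1$, because $\eta_0=H-\eta_M=1$. □

### 4.2 Gluing without Short Cycles

Gluing copies of a structure along a graph of large girth is a classical device in combinatorics, see [18]. We have to control both the resulting metric and the number of points.

Erdős and Sachs [8] proved that for $\Delta\ge3$ and $g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^{g-2}$ vertices. Its bipartite double cover also has girth at least $g$, and it has at most $\Delta^g$ vertices. By König's theorem the edges of this cover split into $\Delta$ perfect matchings.

Let $\Gamma$ be such a bipartite graph for $\Delta=2^k|\mathcal B|$ and $g=2H$, and let $U$ be its vertex set. We index the matchings by the pairs $(\sigma,\beta)\in\{\pm1\}^k\times\mathcal B$ and regard them as involutions $\pi_{\sigma,\beta}$ of $U$.

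A *copy* is a pair $\tau=(\sigma,v)\in\{\pm1\}^k\times U$, and a *joint* is a pair $J=(\beta,v')\in\mathcal B\times U$. We call them adjacent if $v'=\pi_{\sigma,\beta}(v)$. Thus a copy $\tau$ is adjacent to exactly one joint $J(\tau,\beta)$ for each block $\beta$. A joint is adjacent to exactly one copy for each sign vector $\sigma$.

The set $\mathcal X$ consists of two points $a_\tau,a'_\tau$ for each copy, and of $2k$ points $(J,i,s)$, with $i\in[k]$ and $s=\pm1$, for each joint. For $\tau=(\sigma,v)$ we define an injection $\iota_\tau:T\to\mathcal X$. It sends $a$ to $a_\tau$ and $a'$ to $a'_\tau$, and it sends the point $(i,s)$ of the block $\beta$ to
$$\big(J(\tau,\beta),\ i,\ \sigma_is\big).\tag{6}$$

A *chain* is a sequence $x_0,\dots,x_q$ together with copies $\tau_1,\dots,\tau_q$ such that $x_{j-1},x_j\in\iota_{\tau_j}(T)$. Its length is
$$\sum_{j=1}^qd_T\big(\iota_{\tau_j}^{-1}x_{j-1},\ \iota_{\tau_j}^{-1}x_j\big).$$
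Let $\ell(x,y)$ be the infimum of the lengths of chains from $x$ to $y$, and put
$$d(x,y)=\min\{1,\ \ell(x,y)/H\}.$$
This is a metric on $\mathcal X$, and each $\iota_\tau$ is $(1/H)$-Lipschitz.

Next we count the points. We have
$$|\mathcal X|=|U|\,(2^{k+1}+2k|\mathcal B|)\le2\Delta^{2H+1}\le\Delta^{3H}.$$
Using (4), $\log(2k)\le2\sqrt k$ and $L\le\sqrt k$, we obtain $\log\Delta\le k+M\log(2k)\le17k$. Hence $\log|\mathcal X|\le51Hk\le C_1DLk$, as required.

**Lemma 5.** *For every copy $\tau$ we have $d(a_\tau,a'_\tau)=1$.*

*Proof.* Suppose that there is a chain from $a_\tau$ to $a'_\tau$ of length less than $H$. Choose such a chain with the least number $q$ of steps. Every step has length at least $1$, so $q<H$. The endpoints belong only to the copy $\tau$, so $\tau_1=\tau_q=\tau$. By Lemma 4(i), $q\ge2$.

We have $\tau_j\ne\tau_{j+1}$, since otherwise the triangle inequality in $T$ would allow us to merge two steps. For $1\le j<q$ the point $x_j$ therefore lies in a joint $J_j$ adjacent to both $\tau_j$ and $\tau_{j+1}$.

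We also have $J_j\ne J_{j+1}$. Otherwise $x_j$ and $x_{j+1}$ would both lie in $J_j$, all of whose points belong to $\iota_{\tau_j}(T)$. By Lemma 4(ii), the step from $x_j$ to $x_{j+1}$ would have the same length in $\tau_j$ as in $\tau_{j+1}$. We could then assign it to $\tau_j$ and merge it with the preceding step.

Now project the closed walk $\tau_1,J_1,\tau_2,\dots,J_{q-1},\tau_q$ onto its coordinates in $U$. This gives a closed walk in $\Gamma$ of positive length $2(q-1)<2H$. Consecutive edges belong to different matchings, because $\beta$ changes at a copy and $\sigma$ changes at a joint. The walk therefore never backtracks, so it contains a cycle of length less than $2H$. This contradicts the choice of $\Gamma$. □

### 4.3 From Separation to Shattering

**Lemma 6.** *Let $\mathcal G$ be a class of $D$-Lipschitz functions on $\mathcal X$. Suppose that for every copy $\tau$ it contains a function $g_\tau$ with $g_\tau(a'_\tau)-g_\tau(a_\tau)\ge1$. Then $R_k(\mathcal G)\ge1/(4M)\ge1/(32L)$.*

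*Proof.* Follow $g_\tau$ along the image of a path from Lemma 4(iii). By (4), the short steps contribute at most $D(M+1)/H\le\frac12$. Hence, for every $\tau$ and $\omega$,
$$\frac1M\sum_{t=1}^M\Big(g_\tau\big(\iota_\tau(t,+1,\omega)\big)-g_\tau\big(\iota_\tau(t,-1,\omega)\big)\Big)\ge\frac1{2M}.$$
We average this over $\tau=(\sigma,v)$ and $\omega$. A uniform pair $(t,\omega)$ is the same as a uniform block $\beta$ together with an independent uniform index $i\in[k]$. By (6) we obtain
$$E_{\tau,\beta}\ \frac1k\sum_{i=1}^k\sigma_i\big(g_\tau(J,i,+1)-g_\tau(J,i,-1)\big)\ge\frac1{2M},\qquad J=J(\tau,\beta).$$
The map $(\tau,\beta)\mapsto(\sigma,J)$ is a bijection onto the set of all pairs of a sign vector and a joint. So $\sigma$ is uniform and independent of $J$. For some joint $J$ it follows that
$$E_\sigma\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\sigma_i\big(g(J,i,+1)-g(J,i,-1)\big)\ge\frac1{2M}.$$
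The left side is at most $2R_k(\mathcal G)$. □

*Proof (Proposition 3).* We have already bounded $|\mathcal X|$, and the diameter is $1$ by Lemma 5. Let $\Phi$ be a $D$-embedding. By Lemma 5 and the Hahn–Banach theorem, there are functionals $w_\tau$ of norm one with
$$\langle w_\tau,\Phi_{a'_\tau}-\Phi_{a_\tau}\rangle\ge1 .$$
Fix $x_0\in\mathcal X$. Lemma 6, applied to the functions $x\mapsto\langle w_\tau,\Phi_x-\Phi_{x_0}\rangle$, gives $R_k(\Phi)\ge1/(32L)$.

For the second claim put $f_\tau(x)=\langle w_\tau,\Phi_x-\Phi_{a_\tau}\rangle$ and $g_\tau=\min\{1,\max\{0,f_\tau\}\}$. Lemma 6 also applies to $\mathcal G=\{g_\tau\}$. With $v=\mathrm{fat}_\gamma(\mathcal G)$, Lemma 1 yields
$$2C_0\gamma=\frac1{32L}\le C_0\Big(\gamma+\sqrt{\frac{v+1}k}\Big),$$
so that $v\ge\gamma^2k-1$.

The levels of a set shattered by $\mathcal G$ lie in $[\gamma,1-\gamma]$. Moreover $f_\tau\ge g_\tau$ where $g_\tau>0$, and $f_\tau\le g_\tau$ where $g_\tau<1$. The same set is therefore $\gamma$-shattered by the functions $f_\tau$. Hence $\mathrm{fat}_\gamma(\Phi)\ge\max\{1,\gamma^2k-1\}\ge\gamma^2k/2$. □

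## 5 Proofs of the Generalization Bounds

*Proof (Theorem 1).* (i) For $D<2$ the Kuratowski embedding and the finite class bound give $R_n\le\sqrt{2\ln(2N)/n}$. For $D\ge2$, apply Lemma 3 to the pieces of Proposition 1. In both cases the bound on $\mathrm{fat}_\gamma$ follows from Lemma 2(ii).

(ii) Put $k=\lfloor\log N/(C_1DL)\rfloor$. If $k\ge L^2$, the space of Proposition 3 has at most $N$ points, and $k\ge\log N/(2C_1DL)$. This gives the bound on $\mathrm{fat}_{c/L}$. By Lemma 2(i),
$$R_n(\Phi)\ge\frac1{64L}\min\{1,\sqrt{k/n}\}.$$
Together with (2) this is the claimed bound on $R_n$.

If $k<L^2$, then $\log N/(DL^3)\le2C_1$. In this case two points at distance $1$ suffice, by (2) and $\mathrm{fat}_\gamma(\Phi)\ge1$. □

*Proof (Theorem 2).* (i) For $D<2$ the Kuratowski embedding has $R_n\le1\le2/L$. For $D\ge2$, apply Lemma 3 to the pieces of Proposition 2. Lemma 2(ii) gives the second claim, after enlarging $C$.

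(ii) Every finite space of diameter $1$ embeds isometrically into $[0,1]^{\mathbb N}$ by its distance functions. So a $D$-embedding of the cube restricts to a $D$-embedding of each space from Proposition 3. Let $k\to\infty$, and use Lemma 2(i) and (2). □

*Proof (Theorem 3).* For the upper bound, choose at each scale $r$ the better of the pieces from Propositions 1 and 2 for the given $n$. Then apply Lemma 3 and substitute $\varepsilon=r/8$.

For the lower bound, two points at distance $1$ form an admissible space, so $V_n(h,D)\ge1/(2\sqrt n)$. Now fix $\varepsilon$ with $h(\varepsilon)<\infty$ and let $N=\lfloor2^{h(\varepsilon)}\rfloor$, so that $\log N\ge h(\varepsilon)/2$. Multiply the metric of the space from Theorem 1(ii) by $\varepsilon$. The result is covered by one ball of any radius $\varepsilon'\ge\varepsilon$, and by $N\le2^{h(\varepsilon')}$ balls of any radius $\varepsilon'<\varepsilon$. It is therefore admissible, and
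$$V_n(h,D)\ge c\,\varepsilon\min\Big\{\frac1L,\sqrt{\frac{h(\varepsilon)}{DL^3n}}\Big\}.$$
If $h(\varepsilon)=\infty$, the same bound follows by letting $N\to\infty$. It remains to take the supremum over $\varepsilon$. □

## 6 Isometric Embeddings compared to Distorted Embeddings

For fixed $D\ge2$, Theorem 3 determines $V_n(h,D)$ up to constants, and the answer is a supremum over scales. The bound in [10, Theorem 6] is an integral over scales. We now show that the integral, truncated in the usual way, is the correct answer if one insists on an isometry.

**Theorem 4.** *Let $I=\int_0^1\min\{1,\sqrt{h(\varepsilon)/n}\}\,d\varepsilon$. Then $cI\le V_n(h,1)\le CI$.*

For example, let $h(\varepsilon)=\varepsilon^{-2}$. The best rate for isometric embeddings is then $(\log n)/\sqrt n$, whereas distortion $2$ permits the rate $1/\sqrt n$ of the SVM.

*Proof.* The upper bound is the argument of [10]. The functions $d(\cdot,z)-d(x_0,z)$ are bounded by $1$, and in the supremum norm they are $2$-Lipschitz in $z$. Their entropy at radius $t$ is thus at most $h(t/2)$. Let $\varepsilon_*=\sup\{\varepsilon:h(\varepsilon)>n\}$, where $\sup\emptyset=0$. Apply (1) with $\alpha=\min\{1,2\varepsilon_*\}$, and note that $\varepsilon_*\le I$ and $1/\sqrt n\le I$.

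For the lower bound let $q=\lfloor\log n\rfloor$. For $0\le l\le q$ put
$$\alpha_l=\sup\{\varepsilon:h(\varepsilon)\ge2^{l+2}\},\qquad\delta_l=\alpha_l-\alpha_{l+1}\ge0,$$
where $\alpha_{q+1}=0$. For every $\varepsilon$ we have
$$\sqrt{\min\{n,h(\varepsilon)\}}\le2+\sqrt8\,\sum_{l=0}^q2^{l/2}\,1_{\{\varepsilon\le\alpha_l\}}.$$
Integrating, and using $\alpha_l=\sum_{j\ge l}\delta_j$, we get
$$\sqrt n\,I\le2+C\sum_{l=0}^q\delta_l2^{l/2}.\tag{7}$$

Let $Z=\{0,1\}^q$, and write $z|l$ for the prefix of $z$ of length $l$. Let $Y$ be the set of all $\pm1$-valued functions on the binary words of length at most $q$. Define
$$\psi(y,z)=\sum_{l=0}^q\delta_l\,y(z|l),\qquad\varrho(y,y')=\max_z|\psi(y,z)-\psi(y',z)|.$$
Then $|\psi|\le\alpha_0$ and $\varrho\le2\alpha_0$. Let $\mathcal X\subset\ell_\infty(Y)$ consist of the origin and the vectors
$$P_z=\tfrac16\psi(\cdot,z)\quad(z\in Z),\qquad\pm Q_y=\pm\tfrac16\big(3\alpha_0-\varrho(y,\cdot)\big)\quad(y\in Y).$$

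We first check the entropy. The diameter is at most $\alpha_0\le1$, so one ball suffices for $\varepsilon\ge\alpha_0$. For $\varepsilon<\alpha_0$ choose $l$ with $\alpha_{l+1}\le\varepsilon<\alpha_l$, so that $h(\varepsilon)\ge2^{l+2}$. Group the points $P_z$ by $z|l$. Group the points $\pm Q_y$ by their sign and by the values of $y$ on words of length at most $l$. Each group has diameter at most $\alpha_{l+1}/3\le\varepsilon$. Including the origin, there are at most $1+2^l+2^{2^{l+1}}\le2^{2^{l+2}}$ groups. So $\mathcal X$ is admissible.

For all $y'$ we have $0\le3\alpha_0-\varrho(y,y')\pm\psi(y',z)\le3\alpha_0\pm\psi(y,z)$, with equality on the right at $y'=y$. Therefore
$$\|Q_y\pm P_z\|_\infty=\tfrac16\big(3\alpha_0\pm\psi(y,z)\big),\qquad\|Q_y\|_\infty=\alpha_0/2 .$$
Thus the triangle inequality from $-Q_y$ to $Q_y$ is an equality through each $P_z$ and through the origin.

Let $\Phi$ be any isometric embedding of $\mathcal X$. Choose $w_y$ with $\|w_y\|\le1$ which norms $\Phi_{Q_y}-\Phi_{-Q_y}$. The function $\langle w_y,\Phi_\cdot\rangle$ is $1$-Lipschitz and increases by the full distance from $-Q_y$ to $Q_y$. So it also increases by the full distance from $-Q_y$ to each $P_z$ and to the origin. Subtracting, we find
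$$\langle w_y,\Phi_{P_z}-\Phi_0\rangle=\psi(y,z)/6 .$$

Take $x_0=0$ and the sample $(P_z)_{z\in Z}$, filled up to size $n$ with the origin. The values of $y$ can be chosen separately for every prefix. Khintchine's inequality and $2^q\ge n/2$ then give
$$R_n(\Phi)\ge\frac1{6n}E\max_y\sum_z\sigma_z\psi(y,z)\ge\frac1{6n}\sum_l\delta_l\,2^l\sqrt{2^{q-l}/2}\ge\frac1{12\sqrt n}\sum_l\delta_l2^{l/2}.$$
Together with (7) and $V_n(h,1)\ge1/(2\sqrt n)$, this proves the theorem. □

## 7 Conclusion and Perspectives

We have studied the question of Hein and Bousquet, how the embedding affects generalization, in the worst case over metric spaces. The Kuratowski embedding is optimal among isometric embeddings for every prescribed entropy. On $N$ points it remains optimal, up to constants, when any fixed distortion is allowed. Larger distortion does help, as the following table summarizes.

| Spaces | Quantity | Best worst-case order | Gap between the bounds |
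|---|---|---|---|
| $N$ points | capacity | $1+(\log N)/D$ | $O(\log^3(2D))$ |
| diameter at most $1$ | $R_n$ | $1/\log(2D)+1/\sqrt n$ | constant |
| entropy $h$, $D\ge2$ | $R_n$ | $S(h)$ | $O(\log^{3/2}(2D))$ |
| entropy $h$, $D=1$ | $R_n$ | $\int_0^1\min\{1,\sqrt{h/n}\}\,d\varepsilon$ | constant |

Two questions remain open. First, we have not removed the factor $\log^3(2D)$ in Theorem 1. One logarithm comes from the short steps of our paths, and two come from sharing the gain among the crossings. Theorem 2 shows that the resulting margin $c/\log(2D)$ cannot be improved, but it does not decide how many points are needed.

Second, a $D$-embedding preserves pairwise distances up to the factor $D$, but it need not preserve the margin of a given labelling. It would be useful to know for which classification problems the embeddings of Section 3 keep a large margin, so that their smaller capacity leads to a smaller error.

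## References

1. N. Alon, S. Hanneke, R. Holzman, S. Moran, *A Theory of PAC Learnability of Partial Concept Classes*, FOCS, (2021).
2. Y. Ashlagi, R. Livni, S. Moran, T. Waknine, *Margin in Abstract Spaces*, arXiv:2603.07221, (2026).
3. P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, **111**, 429–448, (1983).
4. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, (2013).
5. J. Bourgain, *On Lipschitz Embedding of Finite Metric Spaces in Hilbert Space*, Israel J. Math., **52**, 46–52, (1985).
6. R. Bourneuf, A. Kiladjian, S. Thomassé, *Ramsey Obstructions to Disambiguation*, arXiv:2609.16359, (2026).
7. R. M. Dudley, *The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes*, J. Funct. Anal., **1**, 290–330, (1967).
8. P. Erdős, H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Univ. Halle-Wittenberg, Math.-Nat. Reihe, **12**, 251–257, (1963).
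9. L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer, *Efficient Classification for Metric Data*, IEEE Trans. Inform. Theory, **60**, 5750–5759, (2014).
10. M. Hein, O. Bousquet, *Maximal Margin Classification for Metric Spaces*, COLT, (2003).
11. V. Lafforgue, *Propriété (T) renforcée banachique et transformation de Fourier rapide*, J. Topol. Anal., **1**, 191–206, (2009).
12. N. Linial, E. London, Y. Rabinovich, *The Geometry of Graphs and Some of its Algorithmic Applications*, Combinatorica, **15**, 215–245, (1995).
13. U. von Luxburg, O. Bousquet, *Distance-Based Classification with Lipschitz Functions*, JMLR, **5**, 669–695, (2004).
14. J. Matoušek, *On Embedding Expanders into $\ell_p$ Spaces*, Israel J. Math., **102**, 189–197, (1997).
15. M. Mendel, A. Naor, *Metric Cotype*, Ann. of Math., **168**, 247–298, (2008).
16. S. Mendelson, R. Vershynin, *Entropy and the Combinatorial Dimension*, Invent. Math., **152**, 37–55, (2003).
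17. S. Moran, A. Shlimovich, C. Yan, *Separating Online and Private Learnability Using Random Graphs*, arXiv:2612.36889, (2026).
18. J. Nešetřil, V. Rödl, *A Short Proof of the Existence of Highly Chromatic Hypergraphs without Short Cycles*, J. Combin. Theory Ser. B, **27**, 225–227, (1979).
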